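# Tight bounds on the Jaccard accuracy of MaxGeomHash and bottom-$k$ sketches read as feature vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods need positive semidefinite similarity matrices. The Jaccard similarity yields such matrices, but its estimates from sketches need not. We ask how accurately it can be estimated from MaxGeomHash sketches by an inner product of vectors, each computed from one sketch. We determine the answer up to constant factors for every choice of bucket capacities, assuming fully random hashing, an unbounded universe, and sketches that hold a sufficiently small fraction of the set. Errors are worst-case over pairs of sets with at least $n$ elements each. For $\alpha$-MaxGeomHash with fixed $\alpha$, the least mean squared error is $\Theta((\log n)^{1-\alpha}/n^{\alpha})$, whereas the usual estimator achieves $\mathcal O(n^{-\alpha})$. If the inner product must be unbiased, the least error rises to $\Theta(1/\log n)$. For bottom-$k$ sketches the two optima are $\Theta((\log k)/k)$ and $\Theta(1)$, against $\mathcal O(1/k)$. The same bounds hold for estimating the Jaccard distance by a squared Euclidean distance. In contrast, the usual distance estimate always satisfies the triangle inequality, and splitting the buckets at sketching time removes the loss.

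**Keywords:** Random sampling, sketching, MaxGeomHash, bottom-$k$, Jaccard similarity, positive semidefinite kernels, lower bounds.

## Introduction

Sketches of $k$-mer sets make it possible to compare every pair of genomes in a large collection. Mash uses bottom-$k$ sketches of fixed size (Broder 1997; Ondov et al. 2016), and FracMinHash keeps a fixed fraction of each set (Irber et al. 2022). Hera, Koslicki, and Martínez (2026) recently introduced MaxGeomHash (MGH) and its variant $\alpha$-MGH. These mergeable sketches keep about $b\lg(n/b)$ and $\Theta(n^\alpha)$ of $n$ distinct elements. They give unbiased Jaccard estimates whose variance is inversely proportional to the sketch size.

Many uses of a similarity matrix require more than accurate entries. Gaussian processes and support vector machines need it to be positive semidefinite, and principal coordinates analysis works best with Euclidean distances. The true Jaccard matrix is positive semidefinite (Gower 1971). So is the Jaccard matrix of FracMinHash samples, since these are themselves sets. The MGH estimator, however, filters the two samples against each other, so the part of a sketch that it uses depends on the other sketch. This raises a question: can an existing MGH sketch be turned into a feature vector, by any method, without losing accuracy?

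The closest earlier work concerns particular estimators. Li, Owen, and Zhang (2012) and Dahlgaard, Knudsen, and Thorup (2017) point out that bottom-$k$ samples are not aligned, so the usual estimator is not an inner product. Both respond by designing different sketches. Tripp et al. (2023) build random Jaccard features from the original data. The fpsketch preprint (2026) shows by example that a standard correction for molecular fingerprints is not positive semidefinite. Charikar (2002) and Chierichetti et al. (2019) study which similarities are collision probabilities, without fixing a sketch. We know of no earlier lower bound covering all feature maps of an MGH or bottom-$k$ sketch.

In this work we prove such a bound and match it. For sketches that are small relative to the set, an inner product with bias at most $\varepsilon$ can do no better, up to constants, than if every bucket capacity had been divided by $\ln(1/\varepsilon)$ and rounded up. In particular, an unbiased inner product can do no better than using one element per bucket. The proof shows that the vector of a set can be partly reconstructed from the vectors of much larger sets, whose sketches have forgotten most of it.

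## Results

We first fix the model. We then present 1) the geometry of the usual estimator; 2) the lower bound; 3) a matching decoder; and 4) a change to the sketch that avoids the loss. All proofs are in Methods.

### A brief overview of sketches and decoders

**Model and objective.** The universe $\mathcal D$ is countably infinite. A *bucket sampler* has buckets $i=1,2,\dots$, finitely or infinitely many, with probabilities $\pi_i>0$ summing to one and integer capacities $f_i\ge1$. Hashing is fully random: each element $x$ independently receives a bucket drawn from $(\pi_i)$ and an independent priority $u(x)$, uniform on $[0,1]$. The sketch $\mathcal S(A)$ of a finite nonempty set $A$ keeps the $f_i$ elements of smallest priority in each bucket $i$, or all of them if there are fewer. This covers three samplers:

- bottom-$k$, with one bucket of capacity $k$;
- MGH, with $\pi_i=2^{-i}$ and $f_i=b$;
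- $\alpha$-MGH, with $\pi_i=2^{-i}$ and $f_i=\lfloor2^{\beta i}\rfloor$, where $\beta=\alpha/(1-\alpha)$.

Keeping the smallest rather than the largest hash values makes no difference. Our goal is to estimate $J(A,B)=|A\cap B|/|A\cup B|$.

**Decoders.** Let $\omega$ denote the hash function together with any further shared randomness. A *decoder* is a real symmetric function $K(A,B)$ that depends only on $\mathcal S(A)$, $\mathcal S(B)$ and $\omega$.

It is a *kernel decoder* if, for every $\omega$, all matrices $(K(A_s,A_t))_{s,t}$ are positive semidefinite. Equivalently,
$$K(A,B)=\langle\varphi(A),\varphi(B)\rangle,$$
where the vector $\varphi(A)$ depends only on $\mathcal S(A)$ and $\omega$. It is a *Euclidean decoder* if instead $1-K(A,B)=\frac12|\varphi(A)-\varphi(B)|^2$ for such a map. We place no limit on dimension or running time.

**Errors.** We write
$$\operatorname{bias}_n(K)=\sup_{|A|,|B|\ge n}\big|\mathbb E[K(A,B)]-J(A,B)\big|,$$
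$$\operatorname{mse}_n(K)=\sup_{|A|,|B|\ge n}\mathbb E\big[(K(A,B)-J(A,B))^2\big].$$
The sets are fixed before $\omega$ is drawn. We call $K$ unbiased if $\operatorname{bias}_n(K)=0$.

**Effective size.** For $L\ge1$, define
$$m_L=m_L(n)=\sum_i\min\{n\pi_i,\lceil f_i/L\rceil\},\qquad m_\infty=\sum_i\min\{n\pi_i,1\}.$$
The expected sketch size of an $n$-set lies between $(1-1/e)m_1$ and $m_1$. Thus $m_L$ is, up to a constant, the sketch size after all capacities are divided by $L$. Directly from the definition,
$$1\le m_{L'}\le m_L\le\lceil L'/L\rceil\, m_{L'}\qquad(1\le L\le L'),\tag{1}$$
and $m_L\to m_\infty$ as $L\to\infty$.

**At-a-glance comparison.** Table 1 gives the consequences of our theorems for the three samplers.

| Sketch | Expected size | Usual estimator | Best kernel decoder | Best unbiased kernel decoder |
|---|---|---|---|---|
| bottom-$k$ | $k$ | $\mathcal O\left(\frac1k\right)$ | $\Theta\left(\frac{\log k}{k}\right)$ | $\Theta(1)$ |
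| MGH | $\Theta(b\log n)$ | $\mathcal O\left(\frac1{b\log n}\right)$ | $\Theta\left(\frac{\min\{b,\ \log(b\log n)\}}{b\log n}\right)$ | $\Theta\left(\frac1{\log n}\right)$ |
| $\alpha$-MGH | $\Theta(n^\alpha)$ | $\mathcal O\left(\frac1{n^\alpha}\right)$ | $\Theta\left(\frac{(\log n)^{1-\alpha}}{n^\alpha}\right)$ | $\Theta\left(\frac1{\log n}\right)$ |

Table 1: The last three columns give $\operatorname{mse}_n$. For a large absolute constant $C$, the first row assumes $k\ge2$ and $n\ge Ck$, and the second assumes $n\ge\max\{b^2,C\}$. In the third, $\alpha\in(0,1)$ is fixed, $n$ is large, and constants depend on $\alpha$.

### The usual estimator gives a metric, but is a kernel only at capacity one

The usual, or *filtered*, estimator (Martínez, Viola, and Wang 2023; Hera, Koslicki, and Martínez 2026) is
$$J'(A,B)=\frac{|\mathcal S(A\cup B)\cap A\cap B|}{|\mathcal S(A\cup B)|}.$$
It can be computed from the two sketches. It is unbiased, and $\operatorname{mse}_n(J')\le3/m_1$.

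**Theorem 1.** *For every bucket sampler and every hash function, $1-J'$ satisfies the triangle inequality. If all capacities equal one, then $J'$ is a kernel decoder. If some capacity exceeds one, then for almost every hash function there are eleven sets whose $J'$ matrix has a negative eigenvalue.*

Methods that need only the triangle inequality can therefore use the sketches at no cost. The failure of positive semidefiniteness might seem to be a defect of this one estimator. The next theorem shows that it is a property of the sketch.

### Every kernel decoder trades bias against accuracy

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1/e$ and $L=\ln(1/\varepsilon)$. For any bucket sampler and any $n$ with $m_L(n)\le cn$, every kernel decoder or Euclidean decoder $K$ with $\operatorname{bias}_n(K)\le\varepsilon$ satisfies*
$$\operatorname{mse}_n(K)\ge\frac{c}{m_L(n)}.$$

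The idea is as follows. Pad an $n$-set $Z$ with $pn$ random new elements, and let $v_p$ be the average feature vector of the padded set. Small bias forces $\langle v_p,v_q\rangle\approx1/(1+p+q)$ on average. This is the Gram matrix of the monomials $y^p$ on $[0,1]$.

A constant function can be approximated by a combination of high powers of $y$. Hence $v_0=\varphi(Z)$ can be approximated from the vectors $v_p$ with $p$ of order $L$. The sketches of those padded sets see only $\mathcal O(m_L)$ elements of $Z$. A constant share of $\varphi(Z)$ therefore rests on that many elements, and positive semidefiniteness prevents the rest from cancelling their sampling noise.

### Splitting buckets into cells attains the bound

Choose integers $1\le r_i\le f_i$. An independent hash assigns each element of bucket $i$ to one of $r_i$ equally likely *cells*. The *representative* of $A$ in a cell is the element of $\mathcal S(A)$ with smallest priority in that cell, if there is one. Define
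$$K_r(A,B)=\frac{\#\{\text{cells where }A\text{ and }B\text{ have the same representative}\}}{\#\{\text{cells where at least one of them has a representative}\}}.$$
This is the one permutation hashing estimator of Li, Owen, and Zhang (2012), applied to the sketches instead of the sets. Put $m(r)=\sum_i\min\{n\pi_i,r_i\}$.

**Theorem 3.** *$K_r$ is both a kernel decoder and a Euclidean decoder. For every $n\ge1$:*

*(a) If all $r_i=1$, then $K_r$ is unbiased and $\operatorname{mse}_n\le3/m_\infty$.*

*(b) If $r_i=\max\{1,\lfloor f_i/L\rfloor\}$ with $L\ge1$, then $\operatorname{bias}_n\le2e^{-L}$ and $\operatorname{mse}_n\le10/m_L+4e^{-L}$.*

*(c) If $r_i=\max\{1,\lfloor f_i/\ln(3i^2f_i)\rfloor\}$, then $\operatorname{mse}_n\le31/m(r)$.*

Combining the two theorems gives the optimal error.

**Corollary 4.** *Suppose $m_1(n)\le cn$. Over kernel decoders, and likewise over Euclidean decoders, the infimum of $\operatorname{mse}_n$ is:*

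1. *between $c/m_L$ and $40/m_L+\varepsilon^2$, subject to $\operatorname{bias}_n\le\varepsilon=e^{-L}$ with $L\ge1$;*
2. *$\Theta(1/m_\infty)$, subject to unbiasedness;*
3. *$\Theta(1/m_{L^*})$ with $L^*=1+\ln m_1$, with no condition on the bias.*

For the samplers of Table 1, the decoder in Theorem 3(c) attains the third rate without knowing $n$.

### Splitting at sketching time removes the loss

Suppose each bucket is divided into $f_i$ cells *before* sketching, and each cell keeps its element of smallest priority. The result is a bucket sampler with all capacities equal to one, so it is mergeable and order-independent. Its sketches are never larger than the original ones, and its $m_\infty$ equals the original $m_1$.

By Theorem 3(a), it has an unbiased kernel decoder with error at most $3/m_1$. For $\alpha$-MGH this improves the best unbiased kernel error from $\Theta(1/\log n)$ to $\mathcal O(n^{-\alpha})$. The loss thus comes from letting several elements share a bucket, and not from mergeability or sub-linear growth.

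## Discussion

We determined, up to constants, the Jaccard accuracy of feature vectors computed from bucket sketches under fully random hashing. Optimal decoding loses a factor of order $\log k$ for bottom-$k$ and $(\log n)^{1-\alpha}$ for $\alpha$-MGH, relative to the usual guarantee. The exponent interpolates between bottom-$k$ at $\alpha=0$ and no loss at $\alpha=1$. Exact unbiasedness costs much more: among unbiased kernel decoders, raising $b$ does not improve the order of the error of MGH.

The lower bound does not rely on extreme inputs. With $\lambda=\mathcal O(L+\log m_1)$, its proof uses only sets with between $n$ and $\lambda n$ elements, from a universe of size $\mathcal O(\lambda e^\lambda n)$. It does use this range of sizes, so it says nothing about collections in which all sets are known to have nearly the same size. Nor does it cover repairs that inspect the whole collection, such as clipping the eigenvalues of a finished matrix.

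Our results concern orders of growth. The constant $c$ from the proof is very small, and we report no experiments. The leading constants remain open, even for bottom-$k$, as does the effect of limited independence on the decoder $K_r$.

## Methods

### Occupancy estimates

Fix cell counts $r_i$. Let $M$ be the number of cells that meet a given set of $N\ge n$ elements. A cell of probability $p$ is occupied with probability $1-(1-p)^N\ge(1-1/e)\min\{1,np\}$, so $\mathbb E[M]\ge(1-1/e)m(r)$. The occupancy indicators are pairwise negatively correlated, so $\mathbb V[M]\le\mathbb E[M]$. Chebyshev's inequality and $M\ge1$ give
$$\mathbb P\{M<\mathbb E[M]/2\}\le\frac4{\mathbb E[M]},\qquad \mathbb E[1/M]\le\frac6{\mathbb E[M]}\le\frac{10}{m(r)}.\tag{2}$$

With $r_i=f_i$, the sketch of the set has at least $M$ elements. This proves the lower bound stated for its expected size, and the upper bound follows bucket by bucket.

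Given its size $S$, the sample $\mathcal S(A\cup B)$ is a uniform subset of $A\cup B$. Hence $J'$ is unbiased, with variance at most $\mathbb E[1/(4S)]\le3/m_1$.

### Proof of Theorem 1

We adapt the proof of Gilbert (1972) for the Jaccard distance. If $X\subseteq Y$, then $\mathcal S(Y)\cap X\subseteq\mathcal S(X)$ and $|\mathcal S(X)|\le|\mathcal S(Y)|$. With $T=\mathcal S(A\cup B\cup C)$, these two facts give
$$1-J'(A,B)\ge\frac{|T\cap(A\triangle B)|}{|T|},\qquad 1-J'(B,C)\ge\frac{|T\cap(B\triangle C)|}{|T|},$$
$$J'(A,C)\ge\frac{|T\cap A\cap C|}{|T|}.$$
Every element of $T$ outside $A\cap C$ lies in $A\triangle B$ or in $B\triangle C$. The triangle inequality follows.

If all capacities are one, then $J'=K_r$ with $r_i=1$, and Theorem 3 applies.

Now let some bucket have capacity $f\ge2$. Almost surely it contains infinitely many elements, with distinct priorities. In it, choose an $f$-set $A_0$ and disjoint sets $P_1,\dots,P_{10}$ of size $\lceil f/2\rceil$, whose priorities are all smaller than those of $A_0$. Put $A_j=A_0\cup P_j$. For distinct $j,l\ge1$,
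$$J'(A_j,A_l)=0,\qquad J'(A_0,A_j)=\gamma:=\lfloor f/2\rfloor/f\ge1/3.$$
The matrix has the eigenvalue $1-\gamma\sqrt{10}<0$. ∎

### Proof of Theorem 2

The proof uses three ideas from elsewhere. Step 1 constructs a determining pool, in the terminology of Cohen et al. (2026). Step 3 is an elementary Müntz-type approximation (see Borwein and Erdélyi 1995). Steps 4 and 5 combine the decomposition of Efron and Stein (1981) with the Cramér–Rao argument.

Let $K$ first be a kernel decoder, and suppose that $\operatorname{mse}_n(K)<c/m_L$. Set
$$\lambda=\max\{L,\tfrac12\ln(m_L/c)\},\qquad d=\lfloor\lambda/10\rfloor,\qquad U=\lceil2e^\lambda\rceil.$$
The bias is at most the root mean squared error, so
$$\operatorname{bias}_n(K)\le e^{-\lambda},\qquad \operatorname{mse}_n(K)\le1,\qquad m_\lambda\le m_L\le e^{2\lambda}.$$
Since $\lambda\ge\frac12\ln(1/c)$, choosing $c$ small makes $\lambda$ larger than any given absolute constant. In particular $d\ge\lambda/20$.

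Fix disjoint blocks $\mathcal D_1,\dots,\mathcal D_{2dn}\subset\mathcal D$ of size $U$. Let $Z=\{z_1,\dots,z_n\}$ contain one uniform element from each of the first $n$ blocks. For $0\le p<2d$, let $P_p$ contain one uniform element from each of the next $pn$ blocks. These choices are independent of each other and of $\omega$. Only finitely many sets are involved, so we may take $\varphi$ from the square root of their Gram matrix.

**Step 1: a large set hides everything outside a small pool.** Put $\mu_i=\max\{2f_i,32\lambda\}$. The pool $V$ consists of the elements $x$ that lie in a bucket $i$ and satisfy $u(x)\le\mu_i/(dn\pi_i)$. Then
$$s:=\mathbb E|Z\cap V|=\sum_i\min\{n\pi_i,\mu_i/d\}\le640\,m_\lambda\le640\,m_L.\tag{3}$$

Call bucket $i$ *cut* if $n\pi_i>\mu_i/d$. All other buckets lie entirely in $V$. Each cut bucket contributes at least one to $m_\lambda$, so there are at most $e^{2\lambda}$ of them.

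Call a set $P$ *good* if $P\cap V$ has at least $f_i$ elements in every cut bucket $i$. If $P$ is good, then $\mathcal S(X\cup P)$ depends on $X$ only through $X\cap V$.

For $p\ge d$, the number of elements of $P_p\cap V$ in a cut bucket $i$ is binomial with mean at least $\mu_i$. By the Chernoff bound, it is below $f_i$ with probability at most $e^{-\mu_i/8}\le e^{-4\lambda}$. Therefore
$$\mathbb P\{P_p\text{ is not good}\}\le e^{-2\lambda}\qquad(d\le p<2d).\tag{4}$$

**Step 2: padded vectors depend almost only on the pool.** Define
$$v_p(Z)=\mathbb E[\varphi(Z\cup P_p)\mid\omega,Z],$$
so that $v_0=\varphi(Z)$. For a vector-valued function $F$ of $(\omega,Z)$, write $\|F\|^2=\mathbb E|F|^2$. Let $\Pi$ be conditional expectation given $\omega$ and $Z\cap V$.

Obtain $\tilde Z$ from $Z$ by replacing each $z_j\notin V$ with a fresh uniform element of $\mathcal D_j\setminus V$. Then $Z$ and $\tilde Z$ have the same law given $\omega$, and
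$$\|(I-\Pi)v_p\|^2=\tfrac12\,\mathbb E|v_p(Z)-v_p(\tilde Z)|^2.$$

Let $p\ge d$ and $\delta(\omega)=\mathbb P\{P_p\text{ is not good}\mid\omega\}$. The difference $\varphi(Z\cup P_p)-\varphi(\tilde Z\cup P_p)$ vanishes when $P_p$ is good. Applying Cauchy–Schwarz to the average over $P_p$, and then $|a-b|^2\le2|a|^2+2|b|^2$, gives
$$\|(I-\Pi)v_p\|^2\le2\,\mathbb E\big[\delta(\omega)\,K(Z\cup P_p,Z\cup P_p)\big].$$
By (4), $\mathbb E[\delta^2]\le e^{-2\lambda}$. Since $\operatorname{mse}_n\le1$, the second moment of $K(Z\cup P_p,Z\cup P_p)$ is at most $4$. A second application of Cauchy–Schwarz yields
$$\|(I-\Pi)v_p\|^2\le4e^{-\lambda}\qquad(d\le p<2d).\tag{5}$$

**Step 3: extrapolation to the unpadded set.** Let $P'_q$ be an independent copy of $P_q$. Then
$$\mathbb E\langle v_p,v_q\rangle=\mathbb E[K(Z\cup P_p,Z\cup P'_q)].$$
If $P_p$ and $P'_q$ share $t$ elements, the two sets have Jaccard similarity $(n+t)/((1+p+q)n-t)$. This exceeds $1/(1+p+q)$ by at most $2t/((1+\max\{p,q\})n)$. Also $\mathbb E[t]=\min\{p,q\}\,n/U$. Together with the bias bound, this gives
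$$\Big|\mathbb E\langle v_p,v_q\rangle-\int_0^1y^{p+q}\,dy\Big|\le e^{-\lambda}+\frac2U\le2e^{-\lambda}.\tag{6}$$

Consider the majority polynomial
$$g(y)=\sum_{j=d}^{2d-1}\binom{2d-1}{j}y^j(1-y)^{2d-1-j}=\sum_{p=d}^{2d-1}a_py^p.$$
On $[0,1]$ it satisfies $0\le g\le1$ and $g(y)+g(1-y)=1$. Hence $\int_0^1(1-g)^2\le1/2$. Its coefficients satisfy $\sum_p|a_p|\le3^{2d-1}\le e^{\lambda/4}$.

Put $\psi=\sum_pa_pv_p$. By (6) and (5),
$$\|v_0-\psi\|^2\le\tfrac12+8e^{-\lambda/2},\qquad\|(I-\Pi)\psi\|\le2e^{-\lambda/4}.$$
Since $I-\Pi$ is a contraction, for large $\lambda$ we obtain
$$\|(I-\Pi)\varphi(Z)\|^2\le0.55.\tag{7}$$

**Step 4: the decoder is sensitive to agreement inside the pool.** Fix $\omega$. On functions on $\mathcal D_j$, let $E_j$ be averaging over the block. Let $\Pi_j$ keep the values on $V$ and average over $\mathcal D_j\setminus V$. Then $E_j$, $\Pi_j-E_j$ and $I-\Pi_j$ are mutually orthogonal projections that sum to $I$, and $\Pi=\bigotimes_j\Pi_j$.

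Decompose $\varphi(Z)$ by choosing one of the three projections in each coordinate. Let $w_{r,t}\ge0$ be the total squared norm, averaged over $\omega$, of the components that use the second projection $r$ times and the third $t$ times. By (7),
$$\sum_{r\ge0,\ t\ge1}w_{r,t}\le0.55.$$
Moreover, $w_{0,0}$ is the mean of $K$ on two independent copies of $Z$. Their expected Jaccard similarity is at most $1/U$, so $w_{0,0}\le2e^{-\lambda}$.

Let $\rho=0.9$ and $0\le\theta\le1-\rho$. Generate $Z'$ from $Z$, independently in each coordinate, using the Markov kernel
$$T_{j,\theta}=\rho I+\theta\,\Pi_j+(1-\rho-\theta)E_j.$$
Its eigenvalues on the three subspaces are $1$, $\rho+\theta$ and $\rho$. Thus
$$G(\theta):=\mathbb E_\theta[K(Z,Z')]=\sum_{r,t}w_{r,t}\,(\rho+\theta)^r\rho^t.$$

At $\theta=0$, the pair $(Z,Z')$ is independent of $\omega$. The number $D$ of coordinates in which the two sets differ is binomial with mean at most $0.1n$. Their similarity is $J=(n-D)/(n+D)\ge1-2D/n$. Hence $G(0)\ge0.8-e^{-\lambda}$.

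All terms of $G$ are nonnegative. Removing those with $t\ge1$ and the term $w_{0,0}$, we get for large $\lambda$
$$G'(0)\ge\sum_{r\ge1}w_{r,0}\,\rho^r\ge0.8-0.55-3e^{-\lambda}\ge0.2.\tag{8}$$

**Step 5: sensitivity forces error.** In this step, expectations are taken at $\theta=0$. Differentiating the law of $(Z,Z')$ gives $G'(0)=\mathbb E[K(Z,Z')\,\Xi]$, where
$$\Xi=\sum_{j=1}^n\xi_j,\qquad \xi_j=\frac{\Pi_j(z_j,z_j')-1/U}{\rho\,\mathbf 1\{z_j=z_j'\}+(1-\rho)/U}.$$
Here $\Pi_j(z,z')$ denotes a transition probability. Given $\omega$, the $\xi_j$ are independent with mean zero.

Put $\nu_j=|\mathcal D_j\cap V|/U$. The contributions to $\mathbb E[\xi_j^2\mid\omega]$ are bounded as follows.

| Case | Contribution at most |
|---|---|
| $z_j=z_j'\in V$ | $\nu_j/\rho$ |
| $z_j\in V$ and $z_j'\ne z_j$ | $\nu_j/(1-\rho)$ |
| $z_j\notin V$ and $z_j'\in V$ | $\nu_j/(1-\rho)$ |
| $z_j,z_j'\notin V$ | $\nu_j^2/(1-\rho)$ |

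The last case uses $\Pi_j(z_j,z_j')-1/U=\nu_j/((1-\nu_j)U)$. The four contributions sum to at most $32\nu_j$, so $\mathbb E[\Xi^2]\le32s$.

The similarity $J$ is a $(2/n)$-Lipschitz function of $D$, so $\mathbb V[J]\le1/n$. Write $K=(K-J)+(J-\mathbb E[J])+\mathbb E[J]$. Then (8) and Cauchy–Schwarz give
$$0.2\le\big(\operatorname{mse}_n(K)^{1/2}+n^{-1/2}\big)\sqrt{32s}.$$
Using (3) and $m_L\le cn$, we conclude that
$$\operatorname{mse}_n(K)^{1/2}\ge\Big(\frac1{720}-\sqrt c\Big)m_L^{-1/2}.$$
For small $c$, this contradicts $\operatorname{mse}_n(K)<c/m_L$. The theorem is proved for kernel decoders.

**Euclidean decoders.** Let $K$ be Euclidean, with map $\varphi$, and put $\sigma=\operatorname{mse}_n(K)^{1/2}$. If $\sigma\ge1/25$, there is nothing to prove. Otherwise we may replace $\varepsilon$ by $\min\{\varepsilon,1/25\}$, which only strengthens the conclusion.

Set aside $n$ blocks of size $U'$. Let $O$ and $O'$ independently contain one uniform element from each block. On the rest of the universe, the map $\varphi(A)-\mathbb E_O[\varphi(O)]$ defines the kernel decoder
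$$\tilde K(A,B)=K(A,B)-\mathbb E_O[K(A,O)]-\mathbb E_O[K(O,B)]+\mathbb E_{O,O'}[K(O,O')].$$
We have $J(A,O)=J(O,B)=0$ and $\mathbb E[J(O,O')]\le1/U'$. For large $U'$, the bias of $\tilde K$ is therefore at most $5\varepsilon\le\sqrt\varepsilon$. Its root mean squared error is at most $4\sigma+1/U'$.

Apply the kernel case with $L/2$ in place of $L$, use $m_{L/2}\le2m_L$, and let $U'\to\infty$. This proves the theorem with $c/32$ in place of $c$. ∎

### Proof of Theorem 3

Fix $\omega$ and order the cells uniformly at random, as in densified hashing (Shrivastava 2017). Let $H(A)$ be the first representative of $A$ in this order. Then $K_r(A,B)=\mathbb P\{H(A)=H(B)\}$. So $K_r$ is an average of positive semidefinite kernels. It has unit diagonal, so it is also Euclidean.

Let $M$ be the number of cells that meet $A\cup B$. Let $K^*$ be the fraction of them whose element of smallest priority in $A\cup B$ belongs to $A\cap B$. Given $M$, these minima form a uniform $M$-subset of $A\cup B$. By (2),
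$$\mathbb E[K^*]=J(A,B),\qquad\mathbb V[K^*]\le\frac{2.5}{m(r)}.$$

Call a cell *lost* for $A$ if it meets $A$ but not $\mathcal S(A)$. Let $Y_A$ count such cells, and put $Y=Y_A+Y_B$. Whenever $A$ has a representative in a cell, it is the true minimum of $A$ there. Passing from $K^*$ to $K_r$ therefore decreases the numerator and the denominator by amounts between $0$ and $Y$. Both ratios lie in $[0,1]$, so
$$|K_r-K^*|\le\min\{1,Y/M\}.$$
Writing $\eta=\mathbb E[\min\{1,Y/M\}]$, we find that the bias is at most $\eta$ and the mean squared error is at most $5/m(r)+2\eta$.

(a) A bucket with $r_i=1$ has no lost cell. Thus $K_r=K^*$, and $m(r)=m_\infty$.

(b) Condition on all buckets and priorities, leaving only the cell labels random. Consider the buckets with $r_i\ge2$ that contain more than $f_i$ elements of $A$. Only these can have cells lost for $A$, so we may assume there is at least one. Suppose they have $R$ cells in total, of which $Q$ miss $\mathcal S(A)$.

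Then $Y_A\le Q$ and $M\ge R-Q+Y_A$, so $Y_A/M\le Q/R$. Each of these cells misses $\mathcal S(A)$ with probability
$$(1-1/r_i)^{f_i}\le e^{-f_i/r_i}\le e^{-L}.$$
The same holds for $B$, so $\eta\le2e^{-L}$. Finally, $m(r)\ge m_L/2$.

(c) The same calculation gives
$$\mathbb E[Y_A]\le\sum_{i:\,r_i\ge2}r_ie^{-f_i/r_i}\le\sum_i\frac1{3i^2}<1.$$
By (2),
$$\eta\le\frac{2\,\mathbb E[Y]+4}{\mathbb E[M]}\le\frac{13}{m(r)}.$$
The mean squared error is thus at most $31/m(r)$. ∎

### Proof of Corollary 4 and Table 1

For part 1, use Theorem 2, and Theorem 3(b) with $4L$ in place of $L$. For part 2, let $\varepsilon\to0$ in Theorem 2 and use Theorem 3(a).

For part 3, Theorem 3(b) with $L=L^*$ gives error at most $12/m_{L^*}$. For the lower bound, (1) gives
$$m_{L^*}\ge\frac{m_1}{2L^*}\ge\frac{\sqrt{m_1}}4.$$
A decoder with $\operatorname{mse}_n\le1/(4e^2m_{L^*})$ therefore has bias at most $e^{-L}$, where $L=1+\frac14\ln m_1\ge L^*/4$. Theorem 2 and (1) then give $\operatorname{mse}_n\ge c/(4m_{L^*})$.

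It remains to evaluate $m_L$ in the ranges of Table 1.

- For bottom-$k$, $m_L=\lceil k/L\rceil$ and $L^*=\Theta(\log k)$.
- For MGH, $m_L=\Theta(\lceil b/L\rceil\log n)$ and $L^*=\Theta(\log(b\log n))$.
- For $\alpha$-MGH, the sequences $n2^{-i}$ and $2^{\beta i}/L$ cross at $2^i=(nL)^{1-\alpha}$. Summing the two geometric tails gives $m_L=\Theta(n^\alpha L^{\alpha-1}+\log n)$, and $L^*=\Theta(\log n)$.

These estimates give the table.

Finally, consider the decoder of Theorem 3(c). In all three cases, $\ln(3i^2f_i)=\mathcal O(L^*)$ for the buckets with $i\le\lg n$. The remaining buckets contribute at most $2$ to $m_{L^*}$, and $m(r)\ge1$. Hence $m(r)=\Omega(m_{L^*})$, so this decoder attains the optimal order for all $n$ in the stated ranges. ∎
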